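# Identification of Directed Cyclic Graphs with One Active Lag per Edge: A Sharp Threshold and a Gap Between Two and Three Lags

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contemporaneous feedback in longitudinal data is usually identified through non-Gaussian errors, instruments, or known exclusion restrictions. Recent work allows each ordered pair of variables at most one active lag, as a way to regularise lag selection. We show that this restriction can identify the structural equations by itself, with the lags unknown and the errors Gaussian and arbitrarily correlated. We give a necessary and sufficient Hall-type criterion for generic identification. When the lag pattern of $Q$ outcomes is drawn from the categorical prior, identification has a sharp threshold at edge density of order $\sqrt{\log Q/Q}$, and we find the limiting probability throughout the critical window. At fixed density, the statistical cost depends sharply on the number of lags in use. With three or more, order $Q$ observations are necessary and sufficient for a fixed accuracy. With two, the equations are still identified, but the number required is $4^Q$ up to polynomial factors. The proof determines the exponential order of the least singular value over $2^Q$ dependent random matrices, after removing the null vectors that the true equations plant in them.

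## 1 INTRODUCTION

When a system is observed less often than its components interact, its outcomes satisfy simultaneous equations whose graph may contain cycles. Any invertible linear combination of these equations describes the data equally well. Causal discovery therefore needs a property that the true equations have and their combinations lack.

Independence of non-Gaussian errors is one such property [Lacerda et al., 2008, Hyvärinen et al., 2010, Drton et al., 2025]. Jin et al. [2025] combine it with instruments to identify longitudinal directed cyclic graphs (DCGs) under causal sufficiency. Other routes use zeros in known positions [Rubio-Ramírez et al., 2010] or several interventional environments [Rothenhäusler et al., 2015]. Two recent results treat Gaussian errors and an unknown graph. Reale et al. [2026] orient edges through learned lag exclusions, assuming acyclicity and independent errors. Seyedi HasanAbadi et al. [2026] allow cycles, assume equal noise variances, and identify an equivalence class.

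Maadi and Cripps [2026] add a restriction to the DCG model: each ordered pair acts at no more than one lag. They use it to pool posterior evidence, and take identifiability from Jin et al. [2025]. Petrungaro and Constantinou [2026] impose the same restriction without contemporaneous edges. But adding two equations that use the same parent at different lags produces an equation that uses it at both. We therefore ask whether the one-lag restriction alone identifies the feedback, and how much data this takes. None of the results in Table 1 (Appendix A) covers this setting. We make three contributions.

1. **An exact identification criterion** (Section 3.1; Theorem 1). We characterise the lag patterns that generically identify the equations, allowing cycles and arbitrary error covariance.
2. **A sharp density threshold** (Section 3.2; Theorem 2). Under the categorical prior, sufficiently dense lag graphs are identified and sparse ones are not. Assuming independent Gaussian errors does not move the threshold.
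3. **An exponential gap between two and three lags** (Sections 3.3–3.4; Theorems 3–4). At fixed density, the sample complexity is $\Theta(Q)$ with at least three lags and $4^Q Q^{O(1)}$ with two.

## 2 ONE-LAG DCG MODEL

Let $Y\in\mathbb R^Q$ be the outcomes at one visit, and let $H\in\mathbb R^{QL}$ stack the outcomes at the previous $L\ge2$ visits. With $W=I-B_0$ and $B=[B_1\ \cdots\ B_L]$, the structural equations are

$$WY=BH+E. \tag{1}$$

We omit intercepts and covariates, since unrestricted coefficients play no part in the identification argument. Matrix norms are operator norms unless marked otherwise.

**Assumption 1 (Predetermined History)** *$W$ is invertible with unit diagonal, all variables have finite second moments, $\mathbb E[EH^\top]=0$, and $\Gamma=\mathbb E[HH^\top]$ is positive definite.*

The covariance of $E$ is unrestricted. Hidden common causes are thus allowed, provided they are uncorrelated with the history.

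**Assumption 2 (One Active Lag)** *There are $z_{qp}\in\{0,\dots,L\}$ and $\beta_{qp}\neq0$ such that $(B_\ell)_{qp}=\beta_{qp}\mathbf 1\{z_{qp}=\ell\}$ for $1\le\ell\le L$.*

Equivalently, every row of $B$ lies in the set $\mathcal M\subset\mathbb R^{QL}$ of vectors with at most one nonzero lag per parent. A *structure* is a pair $(W,B)$ with $W$ invertible, $W$ of unit diagonal, and the rows of $B$ in $\mathcal M$. The pattern $z$ is unknown.

**Rival equations.** The data determine the reduced form $A=W^{-1}B=\mathbb E[YH^\top]\Gamma^{-1}$. Every structure with this reduced form equals $(RW,RB)$ for an invertible $R$, and reproduces the data with errors $RE$. We call the equations *identified* if all such structures have the same rows, up to order and scale.

Let $b_{p\ell}$ be column $p$ of $B_\ell$, with support $N_{p\ell}=\{q:z_{qp}=\ell\}$. For a combination of equations with weights $u\in\mathbb R^Q$, put

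$$d(u)=\operatorname{dist}(B^\top u,\mathcal M),\qquad a(u)=\min_q\operatorname{dist}(u,\mathbb Re_q).$$

The first measures the violation of Assumption 2. The second measures the distance from a single true equation.

**Definition 1 (Rival and Margin)** *A* rival *is a vector $u$ with $d(u)=0<a(u)$. The* margin *is $m(B)=\inf_{a(u)>0}d(u)/a(u)$.*

**Proposition 1 (Identification and Labelling)** *(a) The equations are identified if and only if there is no rival. (b) In that case, at most one structure with reduced form $A$ has coefficient product of absolute value less than one around every directed cycle of $B_0$.*

*Proof.* See Appendix B. □

Identification up to order and scale is also what independent non-Gaussian errors provide [Lacerda et al., 2008]. Part (b) uses the cycle-product condition of Rothenhäusler et al. [2015] to determine $B_0$ itself, and hence $B=WA$.

## 3 MAIN RESULTS

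### 3.1 EXACT IDENTIFICATION CRITERION

Suppose a combination of the equations in $S$ keeps lag $\zeta_p$ of parent $p$. It must then cancel every other lag of $p$ that occurs in $S$.

**Definition 2 (Obstruction)** *For $S\subseteq[Q]$ and $\zeta\in[L]^Q$, let $\mathcal F(S,\zeta)$ list the nonempty sets $N_{p\ell}\cap S$ with $\ell\ne\zeta_p$, with multiplicity. The pair $(S,\zeta)$ is an* obstruction *if $|S|\ge2$ and, for every $k\ge1$, any $k$ members of the list cover at least $k+1$ elements.*

**Theorem 1 (Generic Identification)** *Fix $z$. For Lebesgue-almost every $\beta$ and every $W$, the equations are identified if and only if $z$ has no obstruction.*

*Proof sketch; full proof in Appendix B.* The cancellations form a linear system with generic coefficients. The covering condition holds exactly when this system has a solution with support $S$. □

The covering condition is the "dragon marriage" form of Hall's condition [Postnikov, 2009], and the link between generic rank and matchings is classical [Edmonds, 1967].

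A parent $p$ *conflicts on* $S$ if two equations in $S$ use it at different lags. Every conflicting parent contributes to $\mathcal F(S,\zeta)$, so an obstruction has at most $|S|-1$ conflicting parents. On a pair, a conflict contributes a singleton. Hence a pair supports an obstruction exactly when it is conflict-free.

### 3.2 SHARP DENSITY THRESHOLD

We now draw $B$ from the categorical prior of Maadi and Cripps [2026], with given hyperparameters and a common slab variance.

**Assumption 3 (Categorical Prior)** *All $z_{qp}$ and $\beta_{qp}$ are independent, with $P(z_{qp}=0)=1-\rho$, $P(z_{qp}=\ell)=\rho v_\ell$, and $\beta_{qp}\sim\mathcal N(0,\tau^2/Q)$. The number $L$, the scale $\tau>0$, and the positive weights $v_\ell$, which sum to one, are fixed.*

The scaling keeps $\|B\|$ bounded. "With high probability" means with probability tending to one as $Q\to\infty$.

**Theorem 2 (Density Threshold)** *Under Assumption 3, let $\kappa=1-\sum_\ell v_\ell^2$ and suppose $\kappa Q\rho^2-2\log Q\to x\in[-\infty,\infty]$. Then*

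$$P(\text{the equations are identified})\to\exp\!\big(-\tfrac12e^{-x}\big).$$

*The limit is the same if the true and competing structures must have independent nondegenerate Gaussian errors.*

*Proof sketch; full proof in Appendix C.* The number of conflict-free pairs is asymptotically Poisson, and larger obstructions are absent with high probability. Rotating a conflict-free pair preserves independence of Gaussian errors. □

The critical density is therefore $\sqrt{2\log Q/(\kappa Q)}$.

### 3.3 STABILITY WITH TWO AND THREE LAGS

Recovering $W$ from $A=W^{-1}B$ is a dictionary-learning problem [Cohen and Gillis, 2019]. The uniqueness theorem of Spielman et al. [2012] uses order $Q\log Q$ columns, whereas $A$ has only $LQ$. Stability turns out to depend on the constant $L$.

**Theorem 3 (Margin Dichotomy)** *Under Assumption 3 with fixed $\rho\in(0,1]$, there is $c>0$ for which the following hold with high probability.*

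*(a) If $L\ge3$, then $m(B)\ge c$.*

*(b) If $L=2$, then $m(B)\ge Q^{-9}2^{-Q}$.*

*(c) If $L=2$ and $\omega_Q\to\infty$ is any given sequence, some unit vector $u$ has $a(u)\ge c$ and $d(u)\le\omega_QQ^{-1/2}2^{-Q}$.*

*Proof sketch; full proofs in Appendices D and E.* A rival has $Q-1$ degrees of freedom and must make $(L-1)Q$ cancellations. For $L\ge3$ the surplus is linear in $Q$, and a net argument applies. For $L=2$ the surplus is one, and there are $2^Q$ choices of lags to cancel. First and second moment bounds show that the best choice misses by $2^{-Q}$, up to polynomial factors. □

**Remark 1 (Related Random-Matrix Results)** The net argument follows Rudelson and Vershynin [2008, 2016]. Parts (b) and (c) parallel the exponential instability of real phase retrieval at its injectivity threshold. Shmalo [2026] and Häggblom [2026] establish it for Gaussian matrices, the former by a second moment argument. Yang et al. [2026] and Wen et al. [2026] extend it to independent entries with bounded densities. Those theorems do not apply here. The entries of $B$ have atoms at zero, their supports are dependent, and every true equation creates exactly singular submatrices.

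### 3.4 SAMPLE COMPLEXITY

**Assumption 4 (Gaussian Panel)** *The data are $T$ independent copies of $(H,Y)$, with $H\sim\mathcal N(0,\Gamma)$ and $Y\mid H\sim\mathcal N(AH,\Sigma)$. The eigenvalues of $\Gamma$ and $\Sigma$ lie in $[1/M,M]$ for a fixed $M\ge2$.*

The target is the set $\mathcal W$ of rows of $W$, normalised to unit length and taken with both signs. The *error* of an estimate is its Hausdorff distance from $\mathcal W$. From the least-squares estimate $\hat A$, we form a confidence set in the spirit of Anderson and Rubin [1949]:

$$\hat{\mathcal W}=\big\{w:\|w\|=1,\ \operatorname{dist}(\hat A^\top w,\mathcal M)\le\delta\big\},\qquad \delta=2M(2+\sqrt L)\sqrt{Q/T}. \tag{2}$$

**Theorem 4 (Linear versus Exponential Sample Size)** *Draw $B$ as in Theorem 3, and suppose Assumption 4 holds and $\|W\|,\|W^{-1}\|\le M$. There are constants $c,C>0$ such that the following hold with high probability over $B$, uniformly in $W,\Gamma,\Sigma$.*

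*(a) Upper bounds. If $T\ge CQ$, then with probability at least $1-2e^{-Q/2}$ the set $\hat{\mathcal W}$ contains $\mathcal W$ and has error at most*

$$C\sqrt{Q/T}\quad(L\ge3),\qquad\qquad C\sqrt{Q^{19}4^Q/T}\quad(L=2).$$

*(b) Optimality. If $T\ge Q$, every estimator has error at least $c\sqrt{Q/T}$ with probability at least $1/2$, for some such $W,\Gamma,\Sigma$.*

*(c) Two-lag lower bound. Let $L=2$ and let $T=o(4^Q)$ be a given sequence. There is a second structure whose target is at distance at least $c$ from $\mathcal W$, and whose data law, with the same $\Gamma$ and $\Sigma$, is within total variation $o(1)$ of the true law. If $B_0=0$, the second structure can be taken acyclic, with contemporaneous coefficients in $[-1,1]$.*

*Proof sketch; full proof in Appendix F.* The margin converts error in $\hat A$ into error in $\hat{\mathcal W}$. Part (b) follows from Fano's inequality. For (c), we replace one equation by the approximate rival of Theorem 3(c). □

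**Remark 2 (Scope of the Lower Bound)** Part (c) holds at a typical $B$. It limits what the one-lag restriction alone can certify. The second structure may have correlated errors, more edges, and a larger condition number than the first, so further assumptions could exclude it.

## 4 EXAMPLES

Consider two patterns, with rows indexing equations and columns indexing parents:

$$z^{\rm I}=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad z^{\rm II}=\begin{pmatrix}1&2&0\\1&1&0\\2&1&1\end{pmatrix}.$$

**A confounded feedback loop.** In $z^{\rm I}$ each outcome depends on the past of both outcomes, and the only pair has a conflict. The equations are identified for any error correlation. Since $B_1$ is diagonal, the rows of $W$ are proportional to those of $(W^{-1}B_1)^{-1}$. Theorem 1 shows that the pattern need not be known in advance.

**Pairwise conflicts are not sufficient.** In $z^{\rm II}$ every pair has a conflict. However, $S=\{1,2,3\}$ and $\zeta=(2,2,1)$ give the list $\{1,2\},\{2,3\}$, so they form an obstruction. The rival is $u=(-\beta_{21}/\beta_{11},\,1,\,-\beta_{22}/\beta_{32})$.

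**Unused lags.** Appending a zero lag block leaves $d$ unchanged, so only lags that occur in the system help. In the SINGLE benchmark of Maadi and Cripps [2026], every lagged edge has lag one. The restriction identifies no equation there, and identification must come from their other assumptions.

## 5 CONCLUSION

Allowing one active lag per edge is an identifying assumption as well as a regulariser. When the lag graph is dense enough, it determines cyclic equations from second moments, despite confounding within a visit. At fixed density, this takes linearly many observations with three lags and exponentially many with two. The results require the restriction to hold exactly and exclude confounders correlated with the history. They are also purely statistical, since we give no efficient way to compute (2). An efficient algorithm, and the margin near the density threshold, remain open.

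# Supplementary Material

## A COMPARISON OF IDENTIFYING ASSUMPTIONS

Table 1: Sources of identification for contemporaneous structure.

| Work | Source | Cycles | Gaussian errors | Correlated errors |
|---|---|---|---|---|
| Lacerda et al. [2008] | non-Gaussianity | ✓ | × | × |
| Jin et al. [2025] | non-Gaussianity, instruments | ✓ | × | × |
| Rubio-Ramírez et al. [2010] | known restrictions | ✓ | ✓ | × |
| Rothenhäusler et al. [2015] | several environments | ✓ | ✓ | ✓ |
| Reale et al. [2026] | learned exclusions | × | ✓ | × |
| Seyedi HasanAbadi et al. [2026] | equal variances | ✓ | ✓ | × |
| **This paper** | **one unknown lag per edge** | ✓ | ✓ | ✓ |

## B GENERIC IDENTIFICATION

### B.1 PROOF OF PROPOSITION 1

**Part (a).** If $(RW,RB)$ is a structure, every row $u^\top$ of $R$ has $d(u)=0$. Without rivals, each row lies on a coordinate axis, so the invertible matrix $R$ only permutes and rescales.

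Conversely, let $u$ be a rival with $u_q\ne0$, and form $R$ by replacing row $q$ of the identity with $u^\top$. Since $RW$ is invertible, some ordering of its rows has a nonzero diagonal. Reordering and rescaling $(RW,RB)$ gives a structure containing a new equation.

**Part (b).** Decomposing a permutation into cycles shows that the condition is equivalent to $\prod_q|W_{\sigma(q),q}|<1$ for every permutation $\sigma\ne\mathrm{id}$. Suppose $W$ satisfies it. By (a), any other structure has $W'_{qp}=W_{\sigma(q),p}/W_{\sigma(q),q}$ for some $\sigma\ne\mathrm{id}$. Then $\prod_q|W'_{\sigma^{-1}(q),q}|=1/\prod_q|W_{\sigma(q),q}|>1$. □

### B.2 PROOF OF THEOREM 1

If the support of a square submatrix of $B$ contains a perfect matching, its determinant is a nonzero polynomial in $\beta$. Outside a null set, all such submatrices are nonsingular. For $u$ supported in $S$, the system

$$\langle b_{p\ell},u\rangle=0\qquad(p\in[Q],\ \ell\ne\zeta_p) \tag{3}$$

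has one nontrivial equation for each member of $\mathcal F(S,\zeta)$.

**An obstruction gives a rival.** Fix $q\in S$. After deleting $q$, any $k$ members still cover at least $k$ elements. By Hall's theorem, the members have distinct representatives in $S\setminus\{q\}$. The corresponding submatrix is nonsingular, so (3) has a solution with $u_q=1$. This is also true when the list is empty. A generic linear combination of these solutions, over $q\in S$, has support $S$ and is a rival.

**A rival gives an obstruction.** Let $u$ be a rival with support $S$, and choose $\zeta$ so that (3) holds. If $(S,\zeta)$ is not an obstruction, take a minimal nonempty sublist whose $k$ members cover at most $k$ elements. By minimality it covers exactly $k$ elements and satisfies Hall's condition. Its $k$ equations form a nonsingular system in those $k$ coordinates of $u$. These coordinates therefore vanish, contradicting the definition of $S$.

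Proposition 1(a) completes the proof. □

## C DENSITY THRESHOLD

We prove Theorem 2. Let $X$ count the conflict-free pairs. Let $\mathcal B$ be the event that some $S$ with $|S|\ge3$ has at most $|S|-1$ conflicting parents. By Section 3.1, up to null sets,

$$\{X>0\}\subseteq\{\text{not identified}\}\subseteq\{X>0\}\cup\mathcal B. \tag{4}$$

First let $x$ be finite, so that $Q\rho^3\to0$.

**Step 1: Pairs.** A given parent conflicts on a given pair with probability $\kappa\rho^2$. It conflicts on both of two distinct pairs with probability at most $\rho^3$. Parents are independent. Thus, for fixed $r$ and uniformly over lists of $r$ distinct pairs,

$$P(\text{all $r$ are conflict-free})=\big(1-r\kappa\rho^2+O(\rho^3)\big)^Q=(1+o(1))(e^{-x}Q^{-2})^r. \tag{5}$$

The $r$th factorial moment of $X$ tends to $(e^{-x}/2)^r$. Hence $X$ converges to a Poisson variable with mean $e^{-x}/2$.

**Step 2: Larger sets.** Let $\theta_k$ be the probability that a given parent does not conflict on a given $k$-set. Then

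$$P(\mathcal B)\le\sum_{k=3}^QU_k,\qquad U_k=\binom Qk\binom Q{k-1}\theta_k^{\,Q-k+1}.$$

- For $3\le k\le9$, (5) gives $U_k=O(Q^{2k-1-k(k-1)})=O(Q^{-1})$.
- For $10\le k\le Q/2$, splitting into disjoint 10-sets gives $\theta_k\le\theta_{10}^{k/20}$. By (5), $\theta_{10}^Q=O(Q^{-90})$. Therefore $U_k\le Q^{2k}(\theta_{10}^Q)^{k/40}\le(CQ^{-1/4})^k$.
- For $k>Q/2$, we have $U_k\le(Q^2\theta_k)^{Q-k+1}$ and $\theta_k\le L\exp\{-\rho(1-\max_\ell v_\ell)Q/2\}=o(Q^{-2})$.

Summing gives $P(\mathcal B)\to0$, and (4) yields the limit. Both outer events in (4) are decreasing under the addition of edges. Monotone coupling in $\rho$ then gives the cases $x=\pm\infty$.

**Step 3: Independent Gaussian errors.** Restricting the competitors preserves the second inclusion in (4). For the first, rescale a conflict-free pair of equations to unit error variance and rotate them by a small nonzero angle. Then restore the unit diagonal. The errors remain independent, the rows remain in $\mathcal M$, and the equations have changed. For a small enough angle, any strict bound on the cycle products or spectral radius of $B_0$ is also preserved. □

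## D UNIFORM LOWER BOUND

In Appendices D and E we take $\tau=1$, since $d$ scales linearly in $\tau$. Constants depend only on $L,\rho,v$ unless stated otherwise, and $Q$ is large. Put $\eta=\frac12\rho\min_\ell v_\ell$, and write $u_J$ for the restriction of $u$ to $J$.

For a constant $C_0\ge1$, the following event $\mathcal G$ has high probability:

$$\|B\|\le C_0,\qquad Q^{-4}\le|\beta_{qp}|\le Q^{-1/4},\qquad |N_{p\ell}|\ge\eta Q\qquad\text{for all }q,p,\ell.$$

The first bound holds because a $Q\times Q$ matrix with independent, centred, uniformly subgaussian entries has norm $O(\sqrt Q)$ with high probability [Vershynin, 2018, Thm 4.4.5]. We apply this to each $\sqrt Q B_\ell$. The other bounds follow from Gaussian and binomial estimates and union bounds.

With $\xi_{p\ell}=\langle b_{p\ell},u\rangle$, define

$$D_p(u)^2=\sum_\ell\xi_{p\ell}^2-\max_\ell\xi_{p\ell}^2,\qquad d_*(u)^2=\min_{I\subset[Q],\,|I|=Q-3}\ \sum_{p\in I}D_p(u)^2 .$$

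Since $d(u)^2=\sum_pD_p(u)^2$, we have $d_*\le d$. The function $d_*$ is homogeneous and $\|B\|$-Lipschitz. Omitting three parents will be useful in Appendix E.

**Lemma 1 (Uniform Separation)** *There is $c_0>0$ such that, with high probability, the following hold for all $u$.*

*(a) If $L\ge3$, then $d_*(u)\ge c_0a(u)$.*

*(b) If $L=2$, then $d_*(u)+\|u_J\|\ge c_0a(u)$ for every $J$ with $|J|\ge\eta Q$.*

Part (a) proves Theorem 3(a).

*Proof.* By homogeneity, take $a(u)=1$. Then $u=te_q+h$, where $q$ is the first index of largest magnitude, $h_q=0$, $\|h\|=1$, and $|t|\ge\|h\|_\infty$.

**Step 1: Bounding $t$.** If $z_{qp}=0$, then $D_p$ does not depend on $t$. If $z_{qp}=\ell$, then $t$ affects only $\xi_{p\ell}$. On $\mathcal G$, this coordinate has the largest magnitude once $|t|\ge Q^5$, so it does not contribute to $D_p$. Thus $d_*(te_q+h)$ is constant on $|t|\ge Q^5$. Decreasing $|t|$ cannot increase $\|u_J\|$. It therefore suffices to treat the set $\mathcal U$ of vectors as above with $|t|\le Q^5$.

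**Step 2: A net bound.** Fix constants $\lambda,\epsilon\in(0,1]$ and put $r=\lambda\epsilon/(2C_0)$. Suppose a deterministic set $\mathcal V\subseteq\mathcal U$ has two properties:

1. $\mathbb E\exp\{-QD_p(u)^2/\epsilon^2\}\le\theta$ for every $u\in\mathcal V$.
2. All its vectors $h$ lie within $r/4$ of a union of at most $F$ coordinate subspaces, each of dimension at most $n$.

Choose $q$, grid $t$ at spacing $r/8$, and take an $r/8$-net of the unit ball of each subspace. This covers $\mathcal V$ by at most $Q^7F(24/r)^n$ balls of radius $r/2$. Hence $\mathcal V$ contains an $r$-net of at most that size.

The $D_p(u)$ are independent over $p$. By Markov's inequality, each net point has $P(d_*(u)\le\lambda\epsilon)\le Q^3e^{\lambda^2Q}\theta^{Q-3}$. The Lipschitz property gives

$$P\Big(\mathcal G,\ \inf_{\mathcal V}d_*<\lambda\epsilon/2\Big)\le Q^{10}F(24/r)^n\,e^{\lambda^2Q}\,\theta^{Q-3}. \tag{6}$$

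To estimate $\theta$, note that given $z$ the variables $\sqrt Q\,\xi_{p\ell}$, $\ell\in[L]$, are independent centred Gaussians. Their variances are $\sigma_\ell^2=\sum_ju_j^2\mathbf 1\{z_{jp}=\ell\}$.

**Step 3: Nearly sparse $h$.** The coordinates of any $u\in\mathcal U$ split into two groups, each of squared norm at least $1/4$. If $t^2\ge1/4$, use $\{q\}$ and its complement. Otherwise all squared entries are below $1/4$, and we add entries to the first group until its squared norm reaches $1/4$.

A variable in $[0,w]$ with mean at least $2\eta w$ is at least $\eta w$ with probability at least $\eta$. Apply this to the first group's contribution to $\sigma_1^2$ and the second group's contribution to $\sigma_2^2$. These contributions are independent, so $\sigma_1^2,\sigma_2^2\ge\eta/4$ with probability at least $\eta^2$.

Since $D_p\ge\min(|\xi_{p1}|,|\xi_{p2}|)$, the event $QD_p^2\ge\eta/4$ has probability bounded below. Property 1 therefore holds on $\mathcal U$ with $\epsilon=1$ and $\theta=e^{-\gamma}$, for a constant $\gamma\in(0,1)$.

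Take $\lambda^2=\gamma/3$ and call the resulting radius $r_0$. Choose a constant $\alpha>0$ so small that $n=\lceil\alpha Q\rceil$ satisfies $\binom Qn(24/r_0)^n\le e^{\gamma Q/3}$ for large $Q$. Let $\mathcal V_0$ consist of the $u\in\mathcal U$ whose $h$ is within $r_0/4$ of an $n$-sparse vector. By (6), $d_*\ge\lambda/2$ on $\mathcal V_0$ with high probability.

**Step 4: The remaining $h$.** For $u\in\mathcal U\setminus\mathcal V_0$, delete the $\lceil\alpha Q\rceil$ largest entries of $h$ in magnitude. The remainder has squared norm at least $r_0^2/16$ and squared entries at most $1/(\alpha Q)$. Its contribution to $\sigma_\ell^2$ has mean at least $\eta r_0^2/8$ and variance at most $1/(\alpha Q)$. By Chebyshev's inequality, with probability $1-O(1/Q)$ every $\sigma_\ell^2$ is at least $\sigma_0^2:=\eta r_0^2/16$.

A centred Gaussian $Z$ of variance at least $\sigma_0^2$ has $\mathbb Ee^{-Z^2/\epsilon^2}\le\epsilon/\sigma_0$. Also,

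$$e^{-QD_p^2/\epsilon^2}\le\sum_\ell\prod_{\ell'\ne\ell}e^{-Q\xi_{p\ell'}^2/\epsilon^2}.$$

For each fixed $\epsilon$ and large $Q$, property 1 thus holds with $\theta=2L(\epsilon/\sigma_0)^{L-1}$. Now take $\lambda=1$. Below, $C$ does not depend on $\epsilon$.

If $L\ge3$, apply (6) to $\mathcal U\setminus\mathcal V_0$ with $F=1$ and $n=Q$. The bound is at most $Q^{10}\theta^{-3}(C\epsilon^{L-2})^Q$. It tends to zero for a small constant $\epsilon$, proving (a).

If $L=2$, apply (6) to those $u\in\mathcal U\setminus\mathcal V_0$ with $\|u_J\|\le r/4$ for some $|J|\ge\eta Q$. Here we may take $F=2^Q$ and $n=(1-\eta)Q$. The bound is at most $Q^{10}\theta^{-3}(C\epsilon^\eta)^Q$, which again tends to zero for small $\epsilon$. Every remaining $u$ has $\|u_J\|>r/4$ for all such $J$, proving (b). □

## E THE TWO-LAG MARGIN

For $s\in\{1,2\}^Q$, let $K_s$ be the square matrix whose row $p$ is $b_{p,s_p}^\top$. Then

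$$d(u)=\min_s\|K_su\|.$$

Let $\mathcal E$ be the intersection of $\mathcal G$ with the event of Lemma 1(b). We repeatedly use the fact that, given $z$, the $2Q$ vectors $\sqrt Q\,b_{p\ell}$ are independent standard Gaussians on their supports.

### E.1 PROOF OF THEOREM 3(B)

Let $K_s^{(q)}$ be $K_s$ with its last row and column $q$ deleted. The matrices $K_s$ and $K_s^{(q)}$ form a family of $(Q+1)2^Q$ square matrices. Put $\epsilon=Q^{-8}2^{-Q}$.

**Step 1: Matrices without a zero column.** Fix a member $K$ and a row $p$. Choose a unit vector $u$ orthogonal to the other rows, as a measurable function of them. If column $q$ was deleted, extend $u$ by $u_q=0$. At least $Q-2$ parents $p'$ have $D_{p'}(u)=0$, so $d_*(u)=0$. Write $N=N_{p,s_p}$ and $X=\langle b_{p,s_p},u\rangle$, so that $\|Ku\|=|X|$.

Suppose $\mathcal E$ holds, $K$ has no zero column, and $|X|\le\epsilon$. Then $a(u)\ge Q^{-5}$. Otherwise $u=te_j+h$ with $|t|\ge1/2$ and $\|h\|<Q^{-5}$, which would give

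$$\|Ku\|\ge\tfrac12Q^{-4}-C_0Q^{-5}>\epsilon.$$

Lemma 1(b) now yields $\|u_N\|\ge c_0Q^{-5}$.

Given $z$ and the other rows, $X\sim\mathcal N(0,\|u_N\|^2/Q)$. Consequently,

$$P\big(|X|\le\epsilon,\ \|u_N\|\ge c_0Q^{-5}\big)\le CQ^{11/2}\epsilon .$$

The sum over all $K$ and $p$ is $O(Q^{-1/2})$. With high probability, then, every member without a zero column has each row at distance more than $\epsilon$ from the span of the others. The reciprocals of these distances are the column norms of $K^{-1}$. Hence

$$\sigma_{\min}(K)\ge\epsilon/\sqrt Q\quad\text{for every member $K$ without a zero column.} \tag{7}$$

**Step 2: Zero columns.** Work on $\mathcal E$ and (7). If $K_s$ has no zero column, then $\|K_su\|\ge\epsilon Q^{-1/2}a(u)$ for every $u$.

Suppose instead that column $q$ of $K_s$ is zero. If column $j$ of $K_s^{(q)}$ were also zero, the vector $e_q+e_j$ would have $d_*=0$, $a=1$, and $Q-2$ zero coordinates. This contradicts Lemma 1(b). So (7) applies to $K_s^{(q)}$, and

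$$\|K_su\|\ge\|K_s^{(q)}u_{-q}\|\ge\epsilon Q^{-1/2}\|u_{-q}\|\ge\epsilon Q^{-1/2}a(u).$$

Restoring $\tau$ gives $m(B)\ge\tau Q^{-17/2}2^{-Q}\ge Q^{-9}2^{-Q}$ for large $Q$. □

### E.2 PROOF OF THEOREM 3(C)

We run $k$ conditionally independent second moment arguments, for a fixed integer $k$. For $i\in[k]$, let $\mathcal S_i$ contain those $s$ with

$$s_i=2,\qquad s_p=1\ \ (p\in[k]\setminus\{i\}),\qquad \sum_{p>k}s_p\ \text{even}.$$

It has $n=2^{Q-k-1}$ members, and any two differ in at least two coordinates beyond $k$. Let $\mathscr A$ be the σ-field generated by $z$ and all columns of $B$ except $b_{1,2},\dots,b_{k,2}$. For $s\in\mathcal S_i$, all rows of $K_s$ other than row $i$ are $\mathscr A$-measurable.

**Step 1: Good choices.** Call a subspace $V$ *spread* if $\|u_J\|\ge c_1\|u\|$ for all $u\in V$ and $|J|\ge\eta Q$, where $c_1=c_0(1+C_0^2/\eta)^{-1/2}$. Call $s\in\mathcal S_i$ *good* if:

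- all $|N_{p\ell}|\ge\eta Q$;
- the rows of $K_s$ other than row $i$ are linearly independent;
- for all distinct $p,p'\ne i$, the common kernel $V_{s,p,p'}$ of the rows other than $i,p,p'$ is spread.

This event is $\mathscr A$-measurable. We claim that its probability tends to one, uniformly in $s$.

For fixed $s$, each squared column norm of $K_s$ is an average of $Q$ independent subexponential variables with means at least $2\eta$. By Bernstein's inequality, all these squared norms exceed $3\eta/2$ with probability at least $1-Qe^{-cQ}$. Intersect this event with $\mathcal E$ and (7). Then $K_s$ is invertible. After deleting any three rows, its squared column norms are still at least $3\eta/2-3Q^{-1/2}\ge\eta$.

Write a unit vector in $V_{s,p,p'}$ as $u=te_j+h$, with $h_j=0$ and $\|h\|=a(u)$. The kernel condition gives $|t|\sqrt\eta\le C_0a(u)$, so $a(u)\ge(1+C_0^2/\eta)^{-1/2}$. Since $d_*(u)=0$, Lemma 1(b) shows that the subspace is spread. This proves the claim.

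By Markov's inequality, with high probability at least half of each of the $k$ sets $\mathcal S_i$ is good.

For good $s\in\mathcal S_i$, let $u_s$ be a unit vector orthogonal to all rows of $K_s$ except row $i$. It lies in a spread subspace, so $a(u_s)\ge c_1$. Put $J=N_{i,2}$, $x_s=(u_s)_J/\|(u_s)_J\|$, and $G_i=\sqrt Q\,(b_{i,2})_J$. Given $\mathscr A$, the $G_i$ are independent standard Gaussian vectors, and

$$d(u_s)\le\|K_su_s\|\le Q^{-1/2}|\langle G_i,x_s\rangle|. \tag{8}$$

**Step 2: Angles.** For distinct $s,s'\in\mathcal S_i$, we claim that

$$\mathbb E\left[\frac{\mathbf 1\{s,s'\text{ good}\}}{\sin\angle(x_s,x_{s'})}\right]\le C_1:=2c_1^{-7}. \tag{9}$$

Choose two coordinates $p,p'$ at which they differ. Condition on $z$ and on all columns of $B$ except $y=b_{p,s'_p}$ and $y'=b_{p',s'_{p'}}$. This fixes $K_s$ and $V=V_{s',p,p'}$. The integrand is zero unless $s$ is good and $V$ is three-dimensional and spread, so assume these hold.

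The projections of $\sqrt Q\,y$ and $\sqrt Q\,y'$ onto $V$ are independent centred Gaussians. Because $V$ is spread, their covariance eigenvalues lie in $[c_1^2,1]$. Each density is therefore at most $c_1^{-3}$ times the standard Gaussian density on $V$. It follows that the line in $V$ orthogonal to both has density at most $c_1^{-6}$ relative to the uniform law. When $s'$ is good, this line is $\mathbb Ru_{s'}$.

Choose a unit $w\in V$ such that the projection of $x_s$ onto $\{u_J:u\in V\}$ is a multiple of $w_J$. For every unit $u\in V$,

$$\sin\angle(x_s,u_J)\ge\operatorname{dist}(u_J,\mathbb Rx_s)\ge\operatorname{dist}(u_J,\mathbb Rw_J)\ge c_1\sin\angle(u,w).$$

For a uniform direction in three dimensions, $\mathbb E[1/\sin\angle(u,w)]=\pi/2<2$. This proves (9).

**Step 3: Second moment.** Define

$$Z_i=\#\{s\in\mathcal S_i\text{ good}:|\langle G_i,x_s\rangle|\le1/n\},\qquad I_i=\frac1{n^2}\sum_{\substack{s\ne s'\in\mathcal S_i\\ \text{both good}}}\frac1{\sin\angle(x_s,x_{s'})}.$$

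Given $\mathscr A$, each good $s$ is counted with probability between $1/(3n)$ and $1/n$. The joint density of two of the inner products is at most $1/(2\pi\sin\angle(x_s,x_{s'}))$. When at least half of $\mathcal S_i$ is good, we obtain

$$\mathbb E[Z_i\mid\mathscr A]\ge\tfrac16,\qquad\mathbb E[Z_i^2\mid\mathscr A]\le1+I_i.$$

The Cauchy–Schwarz inequality then gives $P(Z_i>0\mid\mathscr A)\ge1/\{36(1+I_i)\}$.

**Step 4: Amplification.** By (9) and Markov's inequality, $k^{-1}\sum_iI_i\le\sqrt k$ with probability at least $1-C_1/\sqrt k$. On this event, convexity gives $\sum_i(1+I_i)^{-1}\ge k/(1+\sqrt k)$. The $Z_i$ are conditionally independent, so

$$\limsup_{Q\to\infty}P(Z_1=\dots=Z_k=0)\le\frac{C_1}{\sqrt k}+\exp\Big\{-\frac{k}{36(1+\sqrt k)}\Big\}. \tag{10}$$

If some $Z_i>0$, then (8) provides a unit $u$ with $a(u)\ge c_1$ and, restoring $\tau$, $d(u)\le\tau2^{k+1}Q^{-1/2}2^{-Q}$. For each fixed $k$, we have $\tau2^{k+1}\le\omega_Q$ eventually. The constants $c_1$ and $C_1$ do not depend on $k$, so letting $k\to\infty$ in (10) finishes the proof. □

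## F SAMPLE COMPLEXITY

We prove Theorem 4. Under Assumption 4, two reduced forms with the same $\Gamma$ and $\Sigma$ have Kullback–Leibler divergence

$$\mathrm{KL}=\tfrac T2\big\|\Sigma^{-1/2}(A'-A)\Gamma^{1/2}\big\|_F^2\le\tfrac12TM^2\|A'-A\|_F^2. \tag{11}$$

**Part (a): Upper bounds.** Given the histories,

$$\hat A-A=\Sigma^{1/2}G\Big(\sum_iH_iH_i^\top\Big)^{-1/2},$$

where $G$ is a standard Gaussian $Q\times QL$ matrix. For a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$, each of the bounds $\sigma_{\max}\le\sqrt{n_1}+\sqrt{n_2}+t$ and $\sigma_{\min}\ge\sqrt{n_1}-\sqrt{n_2}-t$ fails with probability at most $e^{-t^2/2}$ [Davidson and Szarek, 2001, Thm II.13].

Take $t=\sqrt Q$ and $T\ge4(1+\sqrt L)^2Q$. With probability at least $1-2e^{-Q/2}$, we have $\|G\|\le(2+\sqrt L)\sqrt Q$ and $\sum_iH_iH_i^\top\succeq TI/(4M)$. Hence $\|\hat A-A\|\le\delta$.

On this event $\mathcal W\subseteq\hat{\mathcal W}$, because $A^\top w\in\mathcal M$ for $w\in\mathcal W$. Conversely, let $w\in\hat{\mathcal W}$ and $u=W^{-\top}w$. Then $d(u)=\operatorname{dist}(A^\top w,\mathcal M)\le2\delta$, so $a(u)\le2\delta/m(B)$. Thus $w$ is within $2M\delta/m(B)$ of the line spanned by a row of $W$, and within $4M\delta/m(B)$ of $\mathcal W$. Theorem 3(a) and (b) give the two bounds.

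**Part (b): Optimality.** Take $\Gamma$ and $\Sigma$ to be identity matrices. Let $y$ range over a $1/2$-separated set of at least $e^{c'Q}$ unit vectors orthogonal to $e_1$. For $\epsilon\le1/2$, put $W_y=I+\epsilon e_1y^\top$. This matrix has unit diagonal and inverse $I-\epsilon e_1y^\top$, and both have norm at most $M$.

The targets of the structures $(W_y,B)$ are pairwise at least $\epsilon/3$ apart. By (11), their pairwise divergences are at most $2T\epsilon^2\|B\|^2$, and $\|B\|\le\tau C_0$ with high probability. Fano's inequality, with $\epsilon$ a small constant multiple of $\sqrt{Q/T}$, proves the claim.

**Part (c): Two-lag lower bound.** Choose $\omega_Q\to\infty$ with $\omega_Q^2T4^{-Q}\to0$, and take $u$ from Theorem 3(c). Let $q$ maximise $|u_q|$, so that $|u_q|\ge Q^{-1/2}$. Choose $\Delta$ with $B^\top u+\Delta\in\mathcal M$ and $\|\Delta\|=d(u)$. Replace row $q$ of the identity by $u^\top$ to form $R$, and set

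$$W'=RW,\qquad B'=RB+e_q\Delta^\top.$$

After reordering and rescaling rows as in Appendix B.1, this is a structure. Since $Re_q=u_qe_q$, its reduced form satisfies $A'-A=W^{-1}e_q\Delta^\top/u_q$. By (11),

$$\mathrm{KL}\le\tfrac12TM^4Q\,d(u)^2\le\tfrac12M^4\omega_Q^2T4^{-Q}\to0.$$

Pinsker's inequality gives total variation $o(1)$. The new target contains $W^\top u/\|W^\top u\|$, whose distance from $\mathcal W$ is at least $a(u)/M^2$.

Finally, suppose $B_0=0$. No reordering is needed, and we divide row $q$ by $u_q$. The only contemporaneous edges then point into $q$, and their coefficients $-u_j/u_q$ lie in $[-1,1]$. □
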